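\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,cite,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ent}{\mathfrak{h}}
\newcommand{\cF}{\mathcal{F}_m}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Separation Theorem for Distributed Convex Optimization\\with Fixed-Step Methods}
\author{Claude}
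\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed optimization algorithm can be assembled from a centralized method and a consensus estimator, but it need not inherit the performance of the method. We prove that for every fixed-step first-order method, the estimator can be chosen so that it does. Suppose the local functions are smooth and convex, or strongly convex with condition number at least two, with common constants. Then any worst-case bound on the distance, function value, or gradient norm after $N$ steps also holds over balanced networks with a known spectral gap. The constants are unchanged, apart from an additive term proportional to a tolerance $\epsilon$. Each agent evaluates $N$ gradients and sends one vector per round for $O(N+\log(S/\epsilon))$ mixing times, where $S$ measures the size of the bound. The result extends to distance and function value bounds for proximal methods with a shared regularizer. Up to the additive term, the exactly optimal centralized bounds are therefore attainable over networks with no logarithmic overhead in communication. The proof combines a data-rate theorem for linear gossip with an entropy bound that comes from counting spanning trees.
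\end{abstract}

\section{Introduction}

A network of $n$ agents seeks to solve
\[
  \text{minimize}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\real^d,
\]
where agent $i$ has access only to the gradient of $f_i$ and to weighted averages of vectors held by its neighbors.

Van Scoy and Lessard \cite{decomp} showed that linear time-invariant algorithms for this problem factor into a centralized optimization method and a consensus estimator. Their converse gives convergence on quadratics of small curvature, and the earlier separation principle of Han \cite{han} preserves fixed points. Neither carries over a performance guarantee, and \cite{decomp} leaves open whether the two components can be designed separately. In particular, can one take a method from the centralized literature, attach an estimator, and keep the bound that was proved for it?

One can do so by averaging to high accuracy at every step, as in \cite{chen,jakovetic}, but the number of rounds per step then grows with the accuracy. This overhead has been avoided for particular algorithms on smooth problems. Examples are the order-optimal accelerated algorithms in \cite{kovalev,lilin} and the algorithm in \cite{efficient}, which matches the rate of gradient descent. The general acceleration framework in \cite{dcatalyst} covers composite problems, but loses logarithmic factors. Finally, performance estimation \cite{pep,interp} can bound the worst case of a given distributed algorithm \cite{colla}, but does not construct one.

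Our main result answers the question for all methods with predetermined, possibly time-varying, coefficients. Under the assumption below, each agent runs the method unchanged, a consensus estimator filters its output, and the centralized bound on the final iterate survives up to an additive term proportional to $\epsilon$ (Theorem~\ref{thm:main}). The number of rounds is at most
\begin{equation}\label{eq:rounds}
  N+\frac{15N+20+7\log(S/\epsilon)}{C},
\end{equation}
where $N$ is the number of steps, $S$ is the size of the bound (Definition~\ref{def:opt}), and $C$ is the number of bits of agreement that the network gains per round. The horizon and the precision enter as a \emph{sum}. An exponentially small $\epsilon$ therefore costs only $O(1+1/C)$ rounds per step on average. The estimator must be matched to the method: on fixed networks, a linear estimator that serves all methods needs the \emph{product} (Proposition~\ref{prop:converse}).

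The theorem and its proximal version (Theorem~\ref{thm:prox}) apply to the exactly optimal methods OGM, ITEM, and OptISTA, as well as to OGM-G and the silver stepsizes (Section~\ref{sec:examples}). To our knowledge, these bounds had not been attained over networks without an overhead that grows with the accuracy. For composite convex problems, we do not know of an earlier algorithm with the accelerated order in both gradients and rounds and no logarithmic factor.

The proof assigns an \emph{entropy} to a linear filter and shows that entropy divided by $C$ governs the number of rounds needed to run the filter over a network (Theorem~\ref{thm:rate}). The matrix-tree theorem then shows that the proof of any worst-case bound yields an entropy of $O(N+\log(S/\epsilon))$.

\paragraph{Notation.} A signal is a sequence $u=(u^0,\dots,u^N)$ with $N\ge1$. Matrices of size $N+1$ act on the time index, $e_0,\dots,e_N$ are the unit vectors, and $\1$ is the all-ones vector. We write $\ip uv=\sum_k\ip{u^k}{v^k}$ and $\norm u_P^2=\ip u{Pu}$. Bold symbols collect the agents, as in $\bu=(u_1,\dots,u_n)$, and their inner products are \emph{averaged} over agents. The mean is $\bar u$, and the disagreement $\tilde\bu$ has components $u_i-\bar u$. Logarithms are in base two.

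\paragraph{Assumption.} Let $\cF$ be the class of $m$-strongly convex functions with $1$-Lipschitz gradient, where $0\le m\le\frac12$. We assume that every $f_i$ is in $\cF$ and that the problem has a minimizer $x^\star$. The unit Lipschitz constant is a normalization, and $m=0$ is the smooth convex case. All agents start from the same point $x^0$.

\section{Preliminaries}

We treat the method and the network in turn and then connect them. Two known results are needed. The first concerns data $(y^k,u^k,\phi^k)$ indexed by $k\in\{0,\dots,N,\star\}$, where the triple with index $\star$ is always $(0,0,0)$. For $j\ne k$, define
\[
  I_{jk}:=\phi^j-\phi^k-\ip{u^k}{y^j-y^k}-\tfrac12\norm{u^j-u^k}^2-\tfrac{m}{2(1-m)}\norm{(y^j-u^j)-(y^k-u^k)}^2 .
\]

\begin{proposition}[Interpolation {\cite[Thm.~4]{interp}}]\label{prop:interp}
Some $f\in\cF$ satisfies $f(y^k)=\phi^k$ and $\nabla f(y^k)=u^k$ for all $k$ if and only if all $I_{jk}\ge0$. The same holds for closed proper convex functions and their subgradients if the last two terms of $I_{jk}$ are dropped.
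\end{proposition}

\begin{proposition}[Matrix-tree theorem \cite{chaiken}]\label{prop:tree}
Given a square matrix $A$, form a directed graph on its indices and a root. Give the arc $k\to j$ the weight $-A_{kj}$, and give the arc from $k$ to the root the weight $\sum_jA_{kj}$. Then $\det A$ is the sum, over spanning trees directed toward the root, of the products of the arc weights.
\end{proposition}

\subsection{Optimization}

A \emph{fixed-step method} is a strictly lower triangular matrix $H$. It generates the iterates
\[
  y=\1x^0-Hu,\qquad u^k=\nabla f(y^k),
\]
and returns $y^N$ after $N$ gradient evaluations. We measure the quality of a point by
\[
  \err(x):=\bigl(\norm{x-x^\star}^2,\ f(x)-f(x^\star),\ \norm{\nabla f(x)}^2\bigr).
\]

\begin{definition}\label{def:opt}
Let $S\ge1$ and $a,b\in[0,S]^3$. The method $H$ has the \emph{guarantee $(a,b)$ of size $S$} if
\[
  a\cdot\err(y^N)\le b\cdot\err(x^0)\qquad\text{and}\qquad f(y^N)-f(x^\star)\le S\norm{x^0-x^\star}^2
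\]
for every dimension, every $f\in\cF$, every minimizer $x^\star$, and every $x^0$.
\end{definition}

The second inequality only fixes the scale, since every method satisfies it for some $S$.

As in performance estimation \cite{pep,interp}, a guarantee can be proved by taking a weighted sum of the inequalities $I_{jk}\ge0$. We need some control over the weights. Given $\epsilon\in(0,1]$, set $\eta:=\epsilon/(5S)$ and
\[
  \ell(y,u,\phi):=b\cdot\bigl(\norm{y^0}^2,\phi^0,\norm{u^0}^2\bigr)+\epsilon\norm{y^0}^2-a\cdot\bigl(\norm{y^N}^2,\phi^N,\norm{u^N}^2\bigr)-\eta\,\phi^N .
\]

\begin{lemma}\label{lem:cert}
If $H$ has the guarantee $(a,b)$ of size $S$, then there are multipliers $\lambda_{jk}>0$ such that:
\begin{enumerate}
\item[(i)] $\ell\ge\sum_{j\ne k}\lambda_{jk}I_{jk}$ for all $x^0$, $u$, and $\phi$, where $y=\1x^0-Hu$.
\item[(ii)] $\lambda_{0\star}\ge2\eta$ and $\lambda_{N\star}\ge2\eta$.
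\item[(iii)] $\omega:=\frac12\sum_k(\lambda_{k\star}+\lambda_{\star k})\le64S\cdot2^{12N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\ell$ and $I_{jk}$ are linear in $(G,\phi)$, where $G$ is the Gram matrix of $x^0,u^0,\dots,u^N$. Let $\mathcal B$ be the compact convex set defined by $G\succeq0$, $\phi\ge0$, and $\operatorname{tr}G+\sum_k\phi^k=1$. Let $\ell_0:=\ell-2\eta\,(I_{0\star}+I_{N\star})$.

By Proposition~\ref{prop:interp}, a point of $\mathcal B$ with all $I_{jk}\ge0$ is a run of the method on some $f\in\cF$ with $x^\star=0$. Here $x^0\ne0$, since otherwise the run stays at the minimizer and $(G,\phi)=0$. The guarantee and the bounds $I_{k\star}\le\phi^k$ and $\phi^0\le\frac12\norm{x^0}^2$ give
\[
  \ell_0\ge(\epsilon-\eta-3\eta S)\norm{x^0}^2>0
\]
at such a point. Hence $\min_{\mathcal B}\sup_{\lambda\ge0}(\ell_0-\sum\lambda_{jk}I_{jk})>0$. By the minimax theorem, some $\lambda\ge0$ makes $\ell_0-\sum\lambda_{jk}I_{jk}$ positive on all of $\mathcal B$. After a small perturbation, all $\lambda_{jk}>0$. Now add $2\eta$ to $\lambda_{0\star}$ and $\lambda_{N\star}$.

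By homogeneity, $\ell-\sum\lambda_{jk}I_{jk}$ is a nonnegative quadratic form in $(x^0,u)$ plus $\sum_k\beta_k\phi^k$ with all $\beta_k\ge0$. Add $\beta_k$ to $\lambda_{k\star}$. Since $\phi^k-I_{k\star}$ is a nonnegative quadratic form, the difference stays nonnegative and no longer depends on $\phi$. This proves (i) and (ii).

For (iii), run the method on $f(x)=hx^2/2$ from $x^0=1$ with $h\in[\frac58,\frac34]$. Then $y^k=\pi_k(h)$ for a polynomial $\pi_k$ of degree at most $N$ with $\pi_k(0)=1$. All $I_{jk}$ are nonnegative, $\ell\le4S$, and
\[
  I_{k\star}=I_{\star k}=\frac{(h-m)(1-h)}{2(1-m)}\,\pi_k(h)^2\ge\frac{\pi_k(h)^2}{32}.
\]
So (i) gives $\frac12\sum_k(\lambda_{k\star}+\lambda_{\star k})\,\pi_k(h)^2\le64S$. Extrapolate to $h=0$ from the nodes $(5N+l)/(8N)$ for $l=0,\dots,N$. The absolute values of the Lagrange weights sum to at most $(6N)^N2^N/N!\le(12e)^N\le2^{6N}$. The triangle inequality in the weighted norm then gives $\sqrt\omega\le2^{6N}\sqrt{64S}$.
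\end{proof}

\subsection{Consensus}

In one \emph{round}, each agent transmits a single vector $s_i\in\real^d$ and receives $\sum_jW_{ij}s_j$. The gossip matrix is balanced, meaning that $W\1=W^\tp\1=\1$. It also satisfies $\norm{W-\Pi}\le\sigma$ for a known $\sigma\in(0,1)$, where $\Pi:=\frac1n\1\1^\tp$. We consider two classes of networks.
\begin{itemize}
\item In a \emph{fixed} network, $W$ is constant and symmetric. Set $\gamma:=\sigma/(1+\sqrt{1-\sigma^2})$.
\item In a \emph{switching} network, $W$ may be nonsymmetric and change at every round. Set $\gamma:=\sigma$.
\end{itemize}
In either class, $t$ rounds implement a balanced matrix $M$ with $\norm{M-\Pi}\le2\gamma^t$. For a switching network, $M$ is the product of the gossip matrices. For a fixed network, it is the Chebyshev polynomial of degree $t$ in $W/\sigma$, normalized so that $M\1=\1$; see \cite{scaman}. We call $C:=\log(1/\gamma)$ the \emph{capacity} of the class and $1+1/C$ its \emph{mixing time}. As $\sigma\to1$, the capacity is of order $\sqrt{1-\sigma}$ for fixed networks and $1-\sigma$ for switching networks.

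\begin{definition}\label{def:con}
A \emph{gossip scheme} is a program, common to all agents, that reads an input signal, forms linear combinations with predetermined scalar coefficients, performs rounds of gossip, and writes an output signal. A gossip scheme $\bz\mapsto\by$ is a \emph{consensus estimator} if $\bar y=\bar z$ and it writes $\by^k$ after reading $\bz^k$ and before reading $\bz^{k+1}$.
\end{definition}

Suppose the mean of the output must follow the filter $H$ exactly, while its disagreement must be small compared with that of the input. We measure the input and output with positive definite matrices $P$ and $Q$, and define the \emph{entropy}
\[
  \ent(P,Q):=\tfrac12\log\det\bigl(I+P^{-1}H^\tp QH\bigr).
\]
By Sylvester's determinant identity,
\begin{equation}\label{eq:sylvester}
  4^{\ent(P,Q)}=\frac{\det(P+H^\tp QH)}{\det P}=\det Q\,\det\bigl(Q^{-1}+HP^{-1}H^\tp\bigr).
\end{equation}

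\begin{theorem}\label{thm:rate}
Let $H$ be strictly lower triangular, let $\ent=\ent(P,Q)$, and fix a class of networks.
\begin{enumerate}
\item[(i)] There is a consensus estimator with at most $N+(\ent+3N)/C$ rounds such that, on every network in the class, $\tilde\bz=-H\tilde\bu$ implies $\norm{\tilde\by}_Q^2\le\frac18\norm{\tilde\bu}_P^2$.
\item[(ii)] If a gossip scheme $\bu\mapsto\by$ satisfies $\bar y=-H\bar u$ and $\norm{\tilde\by}_Q\le\norm{\tilde\bu}_P$ for every input and every network in the class, then it uses at least $(\ent-N/2)/C$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Cholesky factorization, there are lower triangular $X$ and $R$ with positive diagonals such that
\[
  Q=X^\tp X\qquad\text{and}\qquad R\,(Q^{-1}+HP^{-1}H^\tp)\,R^\tp=I .
\]
Then $[\,RX^{-1}\ \ RHP^{-1/2}\,]$ has orthonormal rows, so $\delta_k:=R_{kk}/X_{kk}\le1$. By \eqref{eq:sylvester}, $\sum_k\log(1/\delta_k)=\ent$. At step $k\ge1$, use $\lceil(3+\log(1/\delta_k))/C\rceil$ rounds to implement a balanced $M_k$ with $\norm{M_k-\Pi}\le\delta_k/4$. The total number of rounds is then as claimed. The estimator is $\by^0=\bz^0$ and
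\begin{equation}\label{eq:estimator}
\begin{aligned}
  \bw^k&=\bz^k-\sum_{j<k}\frac{R_{kj}}{R_{kk}}\,(\by^j-\bz^j),\\
  \bs^k&=\bw^k+\sum_{j<k}\frac{X_{kj}}{X_{kk}}\,\by^j,\\
  \by^k&=\bw^k+(M_k-I)\,\bs^k .
\end{aligned}
\end{equation}
For $k\ge1$, these equations give
\[
  \bigl(R(\by-\bz)\bigr)^k=R_{kk}(M_k-I)\,\bs^k\qquad\text{and}\qquad(X\by)^k=X_{kk}M_k\bs^k .
\]
The first identity shows that $R(\bar y-\bar z)=0$, so $\bar y=\bar z$. For the disagreement, the two identities give
\[
  \norm{(X\tilde\by)^k}\le\tfrac14R_{kk}\norm{\tilde\bs^k}\le\tfrac13\bigl\|\bigl(R(\tilde\by-\tilde\bz)\bigr)^k\bigr\|.
\]
Also $\tilde\by^0=\tilde\bz^0=0$. Summing the squares and using the orthonormal rows,
\[
  9\norm{\tilde\by}_Q^2\le\norm{RX^{-1}(X\tilde\by)+RHP^{-1/2}(P^{1/2}\tilde\bu)}^2\le\norm{\tilde\by}_Q^2+\norm{\tilde\bu}_P^2 .
\]

(ii) Suppose the scheme uses $T$ rounds, and let $W$ be constant. Along an eigenvector of $W$ with eigenvalue $w$, the scheme acts as
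\[
  H_w=A_1+wA_2(I-wA_4)^{-1}A_3,
\]
where the $A_l$ do not depend on $w$ and $A_4$ is strictly lower triangular of size $T$. We have $H_1=-H$. Let $K_w:=Q^{1/2}H_wP^{-1/2}$. In the fixed class, networks of two agents show that $\norm{K_w}\le1$ on $[-\sigma,\sigma]$. In the switching class, take $W$ to be $\sigma$ times a cyclic permutation plus $(1-\sigma)\Pi$. As $n$ varies, its eigenvalues other than one are dense in the circle $|w|=\sigma$, so $\norm{K_w}\le1$ on that circle.

Let the columns of $U$ and $V$ be the left and right singular vectors of $K_1$ whose singular values exceed one. Since $\det(I-wA_4)=1$,
\[
  \pi(w):=\det(U^\tp K_wV)=\det\begin{bmatrix}I-wA_4&-A_3P^{-1/2}V\\ wU^\tp Q^{1/2}A_2&U^\tp Q^{1/2}A_1P^{-1/2}V\end{bmatrix}.
\]
Only $T$ columns involve $w$, so $\pi$ is a polynomial of degree at most $T$. It is bounded by one on the interval or on the circle. Chebyshev's extremal property in the first case, and the maximum principle in the second, give $|\pi(1)|\le\gamma^{-T}$. On the other hand, $K_1$ has at most $N$ nonzero singular values $s$, and $\max\{1,s\}\ge\sqrt{(1+s^2)/2}$. Therefore $|\pi(1)|\ge2^{\ent-N/2}$.
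\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} is a finite-horizon relative of the data-rate theorems of networked control \cite{nair}. The closest results that we know bound the instability that a network can synchronize \cite{youxie} or track \cite{khan}.
\end{remark}

\subsection{Distributed optimization}

Following \cite{decomp}, we give each agent a copy of the method and place a consensus estimator $G_{\mathrm{con}}$ between the method and the local gradients:
\begin{equation}\label{eq:loop}
  z_i=\1x^0-Hu_i,\qquad \by=G_{\mathrm{con}}\,\bz,\qquad u_i^k=\nabla f_i(y_i^k).
\end{equation}
The loop is well posed because $H$ is strictly lower triangular. The means satisfy $\bar y=\1x^0-H\bar u$, which is the centralized recursion. However, $\bar u^k$ is not a gradient of $f$, since the agents query different points.

We will control this error using weights $P$ and $Q$ built from the multipliers of Lemma~\ref{lem:cert}. The next lemma bounds the entropy of such weights, however large the multipliers or the entries of $H$ may be.

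\begin{lemma}\label{lem:entropy}
Let $\Lambda$ be a matrix of size $\nu:=N+1$ with positive definite symmetric part $\Sigma$, and let $Q_0:=\Lambda^\tp\Sigma^{-1}\Lambda$. Then $Q_0\succeq\Sigma$, and the following hold.
\begin{enumerate}
\item[(i)] If $\Lambda$ has nonpositive off-diagonal entries and nonnegative row and column sums, then $\det\Lambda\le2^\nu\det\Sigma$.
\item[(ii)] If $\det\Lambda\le2^\nu\det\Sigma$, and $\ip{u-my}{\Lambda(u-y)}\ge0$ whenever $y=-Hu$, then $\ent(\Sigma,Q_0)\le6\nu$.
\item[(iii)] If $0\prec P\preceq\Sigma$ and $Q\succeq Q_0$, then $\ent(P,Q)\le\ent(\Sigma,Q_0)+\frac12\log\frac{\det\Sigma}{\det P}+\frac12\log\frac{\det Q}{\det Q_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\ip q{\Lambda w}\le\norm q_\Sigma\norm w_{Q_0}$ for all $q$ and $w$. Taking $w=q$ shows that $Q_0\succeq\Sigma$.

(i) In Proposition~\ref{prop:tree}, each arc weight of $\Lambda$ is nonnegative and is at most the corresponding weight of $\Lambda+\Lambda^\tp=2\Sigma$.

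(ii) Let $y=-Hu$ and $q:=u-my=(I+mH)u$. The map $u\mapsto q$ has determinant one. Let $w:=q+(u-y)$. Then $w=Jq$, where $J$ is lower triangular with all diagonal entries equal to $2$. The hypothesis gives $\ip q{\Lambda w}\ge\norm q_\Sigma^2$, so $\norm w_{Q_0}\ge\norm q_\Sigma$. Thus $B:=J^\tp Q_0J$ also satisfies $B\succeq\Sigma$.

Since $\Sigma\succ0$, we have $\det\Lambda>0$. Hence $\det Q_0=(\det\Lambda)^2/\det\Sigma\le4^\nu\det\Sigma$ and $\det B\le16^\nu\det\Sigma$. Using $Q_0^{-1}+B^{-1}\preceq2\Sigma^{-1}$,
\[
  \det(Q_0+B)=\det Q_0\,\det B\,\det(Q_0^{-1}+B^{-1})\le128^\nu\det\Sigma .
\]
Now $y=\frac{2q-w}{1-m}$ and $u=\frac{(1+m)q-mw}{1-m}$. Since $m\le\frac12$ and $\Sigma\preceq Q_0$,
\[
  \norm u_\Sigma^2+\norm y_{Q_0}^2\le30\bigl(\norm q_{Q_0}^2+\norm w_{Q_0}^2\bigr)=30\norm q_{Q_0+B}^2 .
\]
Taking determinants gives $\det(\Sigma+H^\tp Q_0H)\le3840^\nu\det\Sigma\le2^{12\nu}\det\Sigma$.

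(iii) Replace $P$ by $\Sigma$ in the numerator of the middle expression in \eqref{eq:sylvester}. Then write $\ent(\Sigma,Q)$ using the last expression, and replace $Q^{-1}$ by $Q_0^{-1}$. Neither replacement decreases the determinant.
\end{proof}

\section{Separation theorem}

We can now show that the guarantee of any fixed-step method survives in the loop \eqref{eq:loop}. The additive term is measured in units of
\[
  \Delta^2:=\norm{x^0-x^\star}^2+\frac1n\sum_{i=1}^n\norm{\nabla f_i(x^\star)}^2 .
\]

\begin{theorem}\label{thm:main}
Let $0\le m\le\frac12$ and $0<\epsilon\le1$. Let $H$ be a fixed-step method with the guarantee $(a,b)$ of size $S$, and fix a class of networks with capacity $C$. There is a consensus estimator, with number of rounds at most \eqref{eq:rounds}, such that the algorithm \eqref{eq:loop} satisfies
\begin{equation}\label{eq:main}
  a\cdot\err(\bar y^N)+\frac1\epsilon\norm{\tilde\by^N}^2\le b\cdot\err(x^0)+\epsilon\Delta^2
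\end{equation}
for all $n$ and $d$, every network in the class, all $f_i\in\cF$, every minimizer $x^\star$, and every $x^0$. The estimator has the form \eqref{eq:estimator}, and the matrices $X$ and $R$ do not depend on the class of networks.
\end{theorem}

The idea is that disagreement comes from differences among the local gradients, and those same differences create slack when the inequalities $I_{jk}\ge0$ are averaged over agents. We choose $P$ and $Q$ so that the slack pays for the disagreement. Splitting quadratic constraints into mean and disagreement parts is a standard device; see \cite{svl,colla}.

\begin{proof}
\emph{Step 1: the multipliers as matrices.} Take $\lambda$ from Lemma~\ref{lem:cert}. For distinct $j,k\in\{0,\dots,N\}$, let $A_{kj}:=-\lambda_{jk}$. With sums that include the index $\star$, define
\[
  A_{kk}:=\sum_{j\ne k}\lambda_{jk},\qquad c_k:=\sum_{j\ne k}(\lambda_{kj}-\lambda_{jk}),\qquad\norm u_E^2:=\frac12\sum_{j\ne k}\lambda_{jk}\norm{u^j-u^k}^2,
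\]
where the last sum is over all ordered pairs. Then $E=\frac12(A+A^\tp)+\frac12\operatorname{diag}(c)$ is positive definite, $\1^\tp E\1=\omega\ge2\eta$, and $E\succeq\eta\,(e_0e_0^\tp+e_Ne_N^\tp)$. Moreover,
\begin{equation}\label{eq:sum}
  \sum_{j\ne k}\lambda_{jk}I_{jk}=\sum_kc_k\phi^k-D(y,u),\qquad D(y,u):=\norm u_E^2+\tfrac m{1-m}\norm{y-u}_E^2-\ip u{Ay}.
\end{equation}
Since $\phi$ is free in Lemma~\ref{lem:cert}(i), we must have $c=b_2e_0-(a_2+\eta)e_N$. Define $\Lambda$ and its symmetric part by
\[
  \Lambda:=A+(b_2+b_3)\,e_0e_0^\tp,\qquad\Sigma=E+(\tfrac12b_2+b_3)\,e_0e_0^\tp+\tfrac12(a_2+\eta)\,e_Ne_N^\tp .
\]
Row $k$ of $A$ sums to $\lambda_{\star k}$, and column $k$ sums to $\lambda_{k\star}-c_k$. So $\Lambda$ has positive row and column sums, and Lemma~\ref{lem:entropy}(i) applies.

Any matrix $\Lambda$ with symmetric part $\Sigma$ satisfies
\begin{equation}\label{eq:identity}
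  \tfrac1{1-m}\ip{u-my}{\Lambda(u-y)}=\norm u_\Sigma^2+\tfrac m{1-m}\norm{y-u}_\Sigma^2-\ip u{\Lambda y}.
\end{equation}
If $y=-Hu$, then $y^0=0$ and $\Lambda y=Ay$, so the right side is at least $D(y,u)+b_3\norm{u^0}^2$. This is nonnegative by Lemma~\ref{lem:cert}(i) with $x^0=0$ and $\phi=0$. Lemma~\ref{lem:entropy}(ii) now gives $\ent(\Sigma,Q_0)\le6(N+1)$.

\emph{Step 2: the estimator.} We use the estimator of Theorem~\ref{thm:rate}(i) with
\[
  P:=E-\Bigl(1-\frac\eta\omega\Bigr)\frac{E\1\1^\tp E}{\omega},\qquad Q:=\Lambda^\tp E^{-1}\Lambda+\frac{10S^2}{\eta}\,e_Ne_N^\tp .
\]
These matrices satisfy
\[
  0\prec P\preceq E\preceq\Sigma\preceq Q_0\preceq\Lambda^\tp E^{-1}\Lambda\preceq Q,\qquad\1^\tp P\1=\eta,\qquad\det P=\frac\eta\omega\det E .
\]
Let $\xi:=S/\eta=5S^2/\epsilon\ge5$. If a positive definite matrix dominates $\eta\,e_ke_k^\tp$, then adding $\beta e_ke_k^\tp$ with $\beta\ge0$ multiplies its determinant by at most $1+\beta/\eta$. Hence $\det\Sigma/\det E\le(1+\frac32\xi)(\frac32+\frac12\xi)\le2\xi^2$. Together with Lemma~\ref{lem:cert}(iii), this gives
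\[
  \frac{\det\Sigma}{\det P}\le128\,\xi^3\,2^{12N},\qquad\frac{\det Q}{\det Q_0}\le\frac{\det\Sigma}{\det E}\,(1+10\xi^2)\le22\,\xi^4 .
\]
By Lemma~\ref{lem:entropy}(iii),
\[
  \ent(P,Q)\le12N+6+\tfrac12\log(2816\,\xi^7)\le12N+20+7\log(S/\epsilon).
\]
The number of rounds is therefore at most \eqref{eq:rounds}.

\emph{Step 3: averaging over agents.} Translate so that $x^\star=0$, and let $u_i^\star:=\nabla f_i(0)$. These vectors have mean zero. The functions $g_i(x):=f_i(x)-f_i(0)-\ip{u_i^\star}x$ lie in $\cF$, attain their minimum value zero at the origin, and average to $f-f(0)$. Let
\[
  v_i^k:=\nabla g_i(y_i^k)=u_i^k-u_i^\star,\qquad\phi^k:=\frac1n\sum_ig_i(y_i^k).
\]
The left side of \eqref{eq:sum} is nonnegative on the data of each $g_i$. Averaging over agents gives $\sum_kc_k\phi^k-D(\bar y,\bar u)-D(\tilde\by,\tilde\bv)\ge0$. Since $\bar y=\1x^0-H\bar u$, Lemma~\ref{lem:cert}(i) applies to the means. Write $\mu:=\norm{\tilde\by^N}$. Using $\tilde\by^0=0$ and Young's inequality,
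\[
  \ell(\bar y,\bar u,\phi)\ge D(\tilde\by,\tilde\bv)\ge\norm{\tilde\bv}_E^2-\ip{\tilde\bv}{\Lambda\tilde\by}\ge\tfrac12\norm{\tilde\bv}_E^2-\tfrac12\norm{\tilde\by}_Q^2+\frac{5S^2}\eta\,\mu^2 .
\]
Since $\tilde\bu=\tilde\bv+\1\bu^\star$, Theorem~\ref{thm:rate}(i) gives $\norm{\tilde\by}_Q^2\le\frac18\norm{\tilde\bu}_P^2\le\frac14\norm{\tilde\bv}_E^2+\frac\eta4\norm{\bu^\star}^2$. Therefore
\begin{equation}\label{eq:key}
  \ell(\bar y,\bar u,\phi)\ge\frac{5S^2}\eta\,\mu^2-\frac\eta8\norm{\bu^\star}^2 .
\end{equation}

\emph{Step 4: the endpoints.} All agents start at $x^0$, so $(\norm{\bar y^0}^2,\phi^0,\norm{\bar u^0}^2)=\err(x^0)$. Let $\rho:=\norm{\bv^N}$. Then $\norm{\bar u^N}\le\rho$, and smoothness of the $g_i$ gives
\[
  \rho^2\le2\phi^N,\qquad f(\bar y^N)-f(0)\le\phi^N+\rho\mu+\tfrac12\mu^2,\qquad\norm{\nabla f(\bar y^N)}\le\norm{\bar u^N}+\mu .
\]
It follows that
\[
  a\cdot\err(\bar y^N)+\frac{\mu^2}\epsilon-a\cdot\bigl(\norm{\bar y^N}^2,\phi^N,\norm{\bar u^N}^2\bigr)\le3S\rho\mu+\Bigl(\frac{3S}2+\frac1\epsilon\Bigr)\mu^2\le\eta\,\phi^N+\frac{5S^2}\eta\,\mu^2 .
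\]
The last step uses $3S\rho\mu\le\frac\eta2\rho^2+\frac{9S^2}{2\eta}\mu^2$ and $\frac{3S}2+\frac1\epsilon\le\frac{S^2}{2\eta}$. Combining this with \eqref{eq:key} and the definition of $\ell$ yields \eqref{eq:main}.
\end{proof}

The estimator above depends on the method. This dependence is what turns a product into a sum, as the following partial converse shows.

\begin{proposition}\label{prop:converse}
Let $m=0$ and consider the fixed networks. Suppose a single consensus estimator yields \eqref{eq:main} for every $N$-step method that has the guarantee $a=(1,0,0)$, $b=(4,0,0)$ of size $4$. Then it uses at least $\frac{N-1}{2C}\log\frac1{4\epsilon}$ rounds.
\end{proposition}

\begin{proof}
Fix $j\in\{1,\dots,N-1\}$. The method with $y^j=x^0-u^0$, $y^N=x^0-u^j$, and $y^k=x^0$ otherwise has this guarantee, since $\norm{u^j}\le\norm{y^j-x^\star}\le\norm{x^0-x^\star}$. Take two agents whose gossip matrix has eigenvalues $1$ and $w\in[-\sigma,\sigma]$. Let $f_1(x)=\frac12x^2-x$, $f_2(x)=x$, and $x^0=x^\star=0$, so that $\Delta=1$.

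Then $\bz^k=0$ for $k<j$ and $\bz^j=(1,-1)$, so $\by^j=\pi(w)\,(1,-1)$ for a polynomial $\pi$. Its degree is at most the number $t_j$ of rounds between reading $\bz^j$ and writing $\by^j$, and $\pi(1)=1$ because the estimator preserves means. The output is $\bar y^N=-\bar u^j=-\pi(w)/2$, so \eqref{eq:main} forces $|\pi|\le2\sqrt\epsilon$ on $[-\sigma,\sigma]$. Chebyshev's extremal property gives $1\le2\sqrt\epsilon\,\gamma^{-t_j}$. Summing the resulting bounds on $t_j$ proves the claim.
\end{proof}

\subsection{Proximal methods}

Now consider minimizing $F:=f+\psi$, where $\psi$ is closed, proper, convex, and known to all agents. In this subsection, $x^\star$ is a minimizer of $F$.

A \emph{fixed-step proximal method} partitions $\{0,\dots,N\}$ into gradient steps $\cG$ and proximal steps $\cP$. It has a lower triangular matrix $H$ with $H_{kk}=0$ on $\cG$ and $H_{kk}>0$ on $\cP$, and it generates
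\[
  y=\1x^0-Hu,\qquad u^k=\nabla f(y^k)\ \text{ for }k\in\cG,\qquad u^k\in\partial\psi(y^k)\ \text{ for }k\in\cP .
\]
Each step $k\in\cP$ is one evaluation of the proximal operator of $H_{kk}\psi$. We assume that the method begins with a gradient step and returns its last proximal point. That is, $0,N\in\cG$, $N-1\in\cP$, and the last two rows of $H$ are equal. As before, $u^N$ is never used.

\begin{theorem}\label{thm:prox}
Let $0\le m\le\frac12$ and $0<\epsilon\le1$, and let $\mathcal E(x)$ be either $F(x)-F(x^\star)$ or $\norm{x-x^\star}^2$. Suppose a fixed-step proximal method satisfies $\mathcal E(y^N)\le\tau\norm{x^0-x^\star}^2$ in every dimension and for all $f\in\cF$, $\psi$, $x^\star$, and $x^0$. Then, for either class of networks, there is a distributed algorithm such that
\[
  \mathcal E(\bar y^N)+\frac1\epsilon\norm{\tilde\by^N}^2\le\tau\norm{x^0-x^\star}^2+\epsilon\Delta^2
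\]
for every network in the class, all $f_i\in\cF$, and all $\psi$, $x^\star$, and $x^0$. Each agent makes the same number of gradient and proximal evaluations as the method. The number of rounds is at most \eqref{eq:rounds} with $S=\max\{1,\tau\}$.
\end{theorem}

\begin{proof}
We change variables so that the proximal steps take the same form as the gradient steps.

\emph{Multipliers.} Let $x^\star=0$ and $g:=\nabla f(0)$, so that $-g\in\partial\psi(0)$. The tilted functions $f-f(0)-\ip g\cdot$ and $\psi-\psi(0)+\ip g\cdot$ are nonnegative and sum to $F-F(0)$. Let $\phi^k$ and $v^k$ be their values and subgradients along the run, so $v^k=u^k-g$ on $\cG$ and $v^k=u^k+g$ on $\cP$. Use the first family of inequalities in Proposition~\ref{prop:interp} on $\cG\cup\{\star\}$ and the second on $\cP\cup\{\star\}$. Take $b=(\tau,0,0)$, take $a=(0,1,0)$ or $(1,0,0)$ according to $\mathcal E$, and add $\epsilon\norm g^2-a_2\phi^{N-1}$ to $\ell$.

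The proof of Lemma~\ref{lem:cert} applies with $G$ the Gram matrix of $(x^0,g,v)$. Indeed, a run with $x^0=g=0$ stays at the origin, and the hypothesis implies $\phi^N\le S\norm{x^0}^2$. For part (iii), take $\psi=0$ and restrict the sum to $\cG$. Define $A_\cP$ from the multipliers on $\cP\cup\{\star\}$ in the same way that $A$ is defined from those on $\cG\cup\{\star\}$. The proximal steps then contribute $-\ip{v_\cP}{A_\cP y_\cP}$ to the form $D$ in \eqref{eq:sum}.

\emph{Change of variables.} The matrix $A_\cP$ is strictly diagonally dominant with positive diagonal, so its principal minors are positive. Gaussian elimination starting from the last index gives $(1-m)A_\cP=U^\tp V$, where $U$ and $V$ are lower triangular with positive diagonals. By scaling the rows of $U$ and $V$ reciprocally, we may assume that $Z:=U^{-1}V$ has $Z_{kk}=1/H_{kk}$. With $E_\cP:=U^\tp U$, we have $(1-m)A_\cP=E_\cP Z$. Define
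\[
  y'_\cP:=\frac{u_\cP+Zy_\cP}{1-m},\qquad u'_\cP:=u_\cP+my'_\cP,\qquad(y'_\cG,u'_\cG):=(y_\cG,u_\cG).
\]
This map is invertible, because $u'_\cP-my'_\cP=u_\cP$ and $y'_\cP-u'_\cP=Zy_\cP$. By \eqref{eq:identity},
\begin{equation}\label{eq:prox}
  -\ip{u_\cP}{A_\cP y_\cP}=\norm{u'_\cP}_{E_\cP}^2+\tfrac m{1-m}\norm{y'_\cP-u'_\cP}_{E_\cP}^2-\ip{u'_\cP}{E_\cP y'_\cP}.
\end{equation}
This has the form of $D$, with $E_\cP$ in place of both $E$ and $A$.

Since $Z_{kk}H_{kk}=1$, substituting $y=\1x^0-Hu$ shows that $y'^k$ depends only on $x^0$ and $u^0,\dots,u^{k-1}$. Eliminating $u$ recursively, the method is equivalent to $y'=\theta x^0-H'u'$ for some vector $\theta$ and some strictly lower triangular $H'$.

\emph{Algorithm.} The agents run $z_i'=\theta x^0-H'u_i'$ and $\by'=G_{\mathrm{con}}\,\bz'$. At a step $k\in\cG$, agent $i$ sets $u_i'^k=\nabla f_i(y_i'^k)$. At a step $k\in\cP$, it solves
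\[
  u_i^k+\frac{y_i^k}{H_{kk}}=(1-m)\,y_i'^k-\sum_{j\in\cP,\ j<k}Z_{kj}\,y_i^j,\qquad u_i^k\in\partial\psi(y_i^k),
\]
which takes one proximal evaluation, and sets $u_i'^k=u_i^k+my_i'^k$. The means satisfy the primed recursion, so $\bar y=\1x^0-H\bar u$.

\emph{Analysis.} Define $E$, $\Lambda$, and $\Sigma$ on $\cG$ as in Step 1 of Theorem~\ref{thm:main}, and append the diagonal block $E_\cP$ to each. This preserves the inequality $\det\Lambda\le2^{N+1}\det\Sigma$. The other hypothesis of Lemma~\ref{lem:entropy}(ii) holds for $H'$, by \eqref{eq:identity}, \eqref{eq:prox}, and the multiplier inequality with $x^0=g=0$ and $\phi=0$. Step 2 is unchanged, except that $\1$ is replaced by the indicator vector of $\cG$.

In Step 3, tilt each $f_i$ by $u_i^\star=\nabla f_i(0)$ as before. These vectors now have mean $g$. The tilt of $\psi$ is common to all agents, so $\tilde\bu^k-\tilde\bv^k$ equals $\tilde\bu^\star$ on $\cG$ and vanishes on $\cP$. Applying \eqref{eq:prox} to the disagreement and arguing in the primed variables, we obtain \eqref{eq:key} with $\tilde\bu^\star$ in place of $\bu^\star$.

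In Step 4, we have $\bar y^N=\bar y^{N-1}$. By Jensen's inequality, the tilted $\psi$ at this point is at most the averaged value $\phi^{N-1}$. The smooth part is bounded as before. The claim follows because $\norm g^2+\norm{\tilde\bu^\star}^2=\norm{\bu^\star}^2$.
\end{proof}

\subsection{Decentralization of known methods}\label{sec:examples}

The table lists several methods with their centralized bounds, where $R_0:=\norm{x^0-x^\star}$. For OptISTA, $K$ is the number of iterations and $N=2K$.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Centralized bound & Status\\
\midrule
OGM \cite{ogm} & $f(y^N)-f(x^\star)\le\tau R_0^2$, \ $\tau\le(N+1)^{-2}$ & $\tau$ optimal \cite{drori}\\
ITEM \cite{item}, $m>0$ & $\norm{y^N-x^\star}^2\le\tau R_0^2$, \ $\tau^{1/N}\to(1-\sqrt m)^2$ & $\tau$ optimal \cite{droritaylor}\\
OptISTA \cite{optista} & $F(y^N)-F(x^\star)\le\tau R_0^2$, \ $\tau\le(K+1)^{-2}$ & $\tau$ optimal \cite{optista}\\
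OGM-G \cite{ogmg} & $\norm{\nabla f(y^N)}^2\le4(N+1)^{-2}(f(x^0)-f(x^\star))$ & \\
Silver stepsizes \cite{silver} & $f(y^N)-f(x^\star)=O(N^{-1.27})\,R_0^2$ for $N=2^l-1$ & \\
\bottomrule
\end{tabular}
\end{center}

All of these have $S=O(1)$, except possibly OGM-G. Its momentum coefficients lie in $[0,1]$, so distances grow by at most a constant factor per step and $\log S=O(N)$. For any fixed $p>0$, we may therefore take $\epsilon=2^{-pN}$. Every bound in the table then holds over the network, up to the term $2^{-pN}\Delta^2$, after
\[
  O\Bigl(\frac N{\sqrt{1-\sigma}}\Bigr)\ \text{rounds on fixed networks},\qquad O\Bigl(\frac N{1-\sigma}\Bigr)\ \text{rounds on switching networks}.
\]

The constants $\tau$ in the first three rows cannot be improved by agents that run a common deterministic program, since with identical local functions such agents execute a centralized method. The order of the number of rounds cannot be improved in general either. For ITEM, it matches the lower bounds for fixed networks in \cite{scaman} and for switching networks in \cite{kovalevtv}.

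For composite convex problems on fixed networks, the third row reaches accuracy $\delta\Delta^2$ with $O(\delta^{-1/2})$ oracle calls and $O((\delta(1-\sigma))^{-1/2})$ rounds. The corresponding bounds in \cite{dcatalyst} have additional logarithmic factors in both counts. Their leading terms use the smoothness constant of the average function, however, which can be smaller than the common local constant used here.

\section{Perspectives}

Theorem~\ref{thm:main} says how far the design problem posed in \cite{decomp} decouples. The method can be designed with no regard for the network. The filters of the estimator are computed from the method and the proof of its bound. The network only sets how many rounds are spent at each step.

\paragraph{Entropy as a measure of robustness}
It was suggested in \cite{decomp} that a method must be robust to the dynamics of its estimator. For given weights, Theorem~\ref{thm:rate} identifies the relevant quantity, up to $O(N)$ bits and rounding, as an entropy. Lemma~\ref{lem:entropy} shows that no robustness has to be designed into the method, since the existence of a worst-case bound already limits the entropy. Multipliers have also been used to transfer particular methods from smooth to composite problems \cite{bok}.

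\paragraph{Second-order consensus}
The following formal calculation, which is not used in the proofs, relates \eqref{eq:estimator} to \cite{decomp}. Take gradient descent with unit stepsize, $Q=I$, and $\norm u_P^2=\sum_k\norm{u^k-u^{k-1}}^2$, and replace matrices by transfer functions. Then $|\widehat R(z)|^{-2}=1+|z-1|^{-4}$ on the unit circle, so $\widehat R$ has a double zero at $z=1$. The estimator thus integrates the gossip output twice, as a second-order estimator does.

\paragraph{Limitations}
Our construction requires the horizon $N$ in advance, and its multipliers come from a semidefinite program solved offline. In general, each agent stores $O(N)$ vectors, even if the method itself stores only a few. The numerical constants in \eqref{eq:rounds} have not been optimized. The theorems do not cover line searches, stochastic gradients, or local functions that lie outside the class for which the method was designed.

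\end{document}
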